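\documentclass[10pt]{article}

\usepackage{amsfonts,amsmath,amsthm,bm}
\usepackage[margin=1in]{geometry}

\newtheorem{theo}{Theorem}
\newtheorem{coro}[theo]{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Dold}{\mathcal{D}_{\rm old}}
\newcommand{\Dnew}{\mathcal{D}_{\rm new}}
\newcommand{\nold}{n_{\rm old}}
\newcommand{\nnew}{n_{\rm new}}
\newcommand{\Bold}{\bm \beta^*_{\rm old}}
\newcommand{\Bnew}{\bm \beta^*_{\rm new}}

\title{A one-identity proof of the quick sensitivity bounds \\
for incremental data modification in linear classification problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of a theorem of Okumura, Suzuki and Takeuchi, which bounds every linear score of an $L_2$-regularized classifier after training instances are added or removed. Their bounds say that the new solution is at least as close as the old one to a certain explicit point. Subtracting two zero-gradient equations expresses the difference of the two squared distances as a sum over the training instances, and each term is nonnegative because the derivative of the loss is nondecreasing. The proof consists of two displayed formulas, keeps the original hypotheses and constants, and gives the exact slack. The inequality behind it is classical, so the saving is large over the original proof and modest over the textbook argument by strong convexity.

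\vspace{.1in}
\noindent
Keywords: Incremental Learning, Sensitivity Analysis, Convex Loss, Leave-one-out Cross-validation
\end{abstract}

\section{Introduction}
\label{sec:intro}
Training sets often change after a classifier has been fitted to them. Incremental learning algorithms and warm starts \cite{Cauwenberghs2001,Tsai2014} make refitting cheaper, but in general they still read the whole data set. This is wasteful when only a few instances have changed and we only want to know whether a coefficient has moved or a predicted label has flipped.

Okumura, Suzuki and Takeuchi \cite{Okumura2015} showed that such questions can often be answered without refitting. Their main theorem encloses any linear score $\bm \eta^\top \Bnew$ of the updated classifier in an interval computed from the old solution $\Bold$ and the modified instances alone. Their proof constructs a ball containing $\Bnew$ from a variational inequality, and then optimizes the score over this ball by Lagrange duality.

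In this paper we prove the same theorem by one identity. Our starting point is that the radius of the ball is just the distance from its center $\bm m$ to the old solution. The statement to be proved is therefore
\begin{align*}
 \|\Bnew - \bm m\| \le \|\Bold - \bm m\|,
\end{align*}
and the difference of the squares of the two sides can be computed exactly. Convexity enters only once, and only for a function of one real variable.

Balls of this kind have a long history in safe screening, which began with \cite{ElGhaoui2012}. Wang, Wonka and Ye \cite{Wang2014} obtained one for a change of the regularization parameter, and passed from the ball to the scores by the Cauchy--Schwarz inequality, as we do. The closest predecessor of the theorem is Theorem~1 of Suzuki et al.\ \cite{Suzuki2014}, which gives the ball for an arbitrary reference point; see also \cite{Shibagaki2015}. Later studies treated kernel models \cite{Sivan2020}, used the theorem as a lemma \cite{Zhou2020}, or built balls from duality gaps \cite{Hanada2023,Tran2023}. The underlying principle is the monotonicity of the gradient of a convex function, whose connection with distance inequalities goes back to Minty \cite{Minty1962}; see also \cite{Bauschke2017,Ryu2019}. We claim neither this principle nor the ball as new. Our contribution is a more economical derivation.

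The paper has the following plan. \S\ref{sec:setup} fixes the notation and explains the idea. \S\ref{sec:method} states the theorem and its consequences, and \S\ref{sec:tightening} treats suboptimal solutions. \S\ref{sec:compare} compares the proof with existing ones, and \S\ref{sec:conc} concludes. The proofs are collected in Appendix~\ref{app:proof}.

\section{Preliminaries and basic idea}
\label{sec:setup}
We first recall the setting of \cite{Okumura2015}, and then explain the theorem in the case of a single feature.

\subsection{Problem setup}
Instances are pairs $(\bm x_i, y_i) \in \RR^d \times \{-1,+1\}$. The old training set has index set $\Dold$. We remove a subset $\cR \subset \Dold$ and add a set $\cA$ disjoint from $\Dold$, obtaining $\Dnew = (\Dold \setminus \cR) \cup \cA$. The sizes of $\Dold, \Dnew, \cA, \cR$ are $\nold, \nnew, n_A, n_R$, where $\nold$, $\nnew$ and $n_A + n_R$ are positive.

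The loss $\ell(y,t)$ is convex and differentiable in $t \in \RR$, with derivative $\ell'(y,t)$. The function $\ell'(y,\cdot)$ is nondecreasing, since the slope of a chord is at least the derivative at its left end and at most the derivative at its right end. We write $\ell_i(\bm \beta) := \ell(y_i, \bm x_i^\top \bm \beta)$, so that
\begin{align}
 \label{eq:chain}
 \nabla \ell_i(\bm \beta) = \ell'(y_i, \bm x_i^\top \bm \beta)\, \bm x_i.
\end{align}
For $\lambda > 0$ and the Euclidean norm $\|\cdot\|$, the two classifiers are
\begin{align}
 \label{eq:prob1}
 \Bold &:= \arg\min_{\bm \beta \in \RR^d}~
 \frac{1}{\nold} \sum_{i \in \Dold} \ell_i(\bm \beta) + \frac{\lambda}{2}\|\bm \beta\|^2,
 \\
 \label{eq:prob2}
 \Bnew &:= \arg\min_{\bm \beta \in \RR^d}~
 \frac{1}{\nnew} \sum_{i \in \Dnew} \ell_i(\bm \beta) + \frac{\lambda}{2}\|\bm \beta\|^2.
\end{align}

\subsection{Basic idea}
The new solution is a fixed point of the map
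$T(\bm \beta) := -(\lambda \nnew)^{-1} \sum_{i \in \Dnew} \nabla \ell_i(\bm \beta)$.
When $d = 1$ this map is nonincreasing, and the fixed point of a nonincreasing map lies between any point and its image. Hence $\Bnew$ is no farther than $\Bold$ from the midpoint of $\Bold$ and $T(\Bold)$. This midpoint is the vector $\bm m$ below, and the theorem says that the same comparison of distances holds for every $d$. This picture explains the formulas, but the proof does not rely on it.

\section{Quick sensitivity analysis by one identity}
\label{sec:method}
The following is the main theorem of \cite{Okumura2015}, with the two expressions that occur in its bounds named $\bm m$ and $r$.

\begin{theo}[Okumura, Suzuki and Takeuchi]
 \label{theo:main}
 Let
 \begin{align*}
  \bm \Delta s &:= \frac{1}{n_A + n_R}
  \Bigl( \sum_{i \in \cA} \nabla \ell_i(\Bold) - \sum_{i \in \cR} \nabla \ell_i(\Bold) \Bigr),
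  \\
  \bm m &:= \frac{\nnew + \nold}{2\nnew} \Bold - \lambda^{-1} \frac{n_A + n_R}{2\nnew} \bm \Delta s,
  \\
  r &:= \frac{1}{2} \Bigl\| \frac{n_A - n_R}{\nnew} \Bold + \lambda^{-1} \frac{n_A + n_R}{\nnew} \bm \Delta s \Bigr\|.
 \end{align*}
 Then every $\bm \eta \in \RR^d$ satisfies
 \begin{align}
  \label{eq:main}
  \bm \eta^\top \bm m - \|\bm \eta\|\, r
  ~\le~ \bm \eta^\top \Bnew ~\le~
  \bm \eta^\top \bm m + \|\bm \eta\|\, r.
 \end{align}
\end{theo}
See Appendix~\ref{app:proof} for the proof. Since it rests on an identity, it also shows how much the bounds give away and how much of convexity they need.

\begin{coro}
 \label{coro:slack}
 Let $\ell(y,\cdot)$ be differentiable but not necessarily convex, and let $\Bold$ and $\Bnew$ be any stationary points of the objectives in \eqref{eq:prob1} and \eqref{eq:prob2}. Put $u_i := \bm x_i^\top \Bold$ and $v_i := \bm x_i^\top \Bnew$. Then
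 \begin{align*}
  \|\Bnew - \bm m\|^2 = r^2 - S,
  \qquad
  S := \frac{1}{\lambda \nnew} \sum_{i \in \Dnew}
  (u_i - v_i)\bigl(\ell'(y_i,u_i) - \ell'(y_i,v_i)\bigr).
 \end{align*}
 The bounds \eqref{eq:main} hold for all $\bm \eta$ if and only if $S \ge 0$.
\end{coro}

The three applications in \cite{Okumura2015} follow from Theorem~\ref{theo:main} by substitution.\footnote{The formulas below differ by a sign in two places from the corollaries in the arXiv text of \cite{Okumura2015}: at the term $\Delta s_j$ in the upper bound of a coefficient, and inside the norm in the leave-one-out bounds. The signs given here are those that follow from the theorem.}

\subsection{Sensitivity of coefficients and class labels}
Taking the $j^{\rm th}$ unit vector as $\bm \eta$ gives $m_j - r \le \beta^*_{{\rm new},j} \le m_j + r$. Taking a test input $\bm x$ as $\bm \eta$ shows that its new label is the sign of $\bm x^\top \bm m$ whenever $|\bm x^\top \bm m| > \|\bm x\|\, r$.

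\subsection{Leave-one-out cross-validation}
When only the instance $h$ is removed, $\bm \Delta s = -\nabla \ell_h(\Bold)$. Thus $\bm m = \Bold + \bm z_h$ and $r = \|\bm z_h\|$, where
\begin{align*}
 \bm z_h := \frac{\Bold + \lambda^{-1} \nabla \ell_h(\Bold)}{2(\nold - 1)}.
\end{align*}
The margin $y_h \bm x_h^\top \Bnew$ of the left-out instance therefore lies within $\|\bm x_h\| \|\bm z_h\|$ of $y_h \bm x_h^\top(\Bold + \bm z_h)$.

\section{Linear score bounds from a suboptimal solution}
\label{sec:tightening}
If the interval \eqref{eq:main} is too wide, one can start solving \eqref{eq:prob2} and compute a new interval from the current iterate. This is the second theorem of \cite{Okumura2015}, and it is also the differentiable case of \cite[Theorem~1]{Suzuki2014}.

\begin{theo}
 \label{theo:grad}
 Let $\hat{\bm \beta} \in \RR^d$, and let $\bm g$ be the gradient at $\hat{\bm \beta}$ of the objective in \eqref{eq:prob2}. Then every $\bm \eta \in \RR^d$ satisfies
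 \begin{align*}
  \Bigl| \bm \eta^\top \Bnew - \bm \eta^\top \Bigl(\hat{\bm \beta} - \frac{\bm g}{2\lambda}\Bigr) \Bigr|
  \le \frac{\|\bm \eta\| \|\bm g\|}{2\lambda}.
 \end{align*}
\end{theo}
Appendix~\ref{app:proof} obtains this from the same identity, with $\hat{\bm \beta}$ in place of $\Bold$.

\section{Comparison with existing proofs}
\label{sec:compare}
Our proof uses three facts: the gradient vanishes at a minimizer, $\ell'(y,\cdot)$ is nondecreasing, and the Cauchy--Schwarz inequality. It has no lemma and no case distinction. We compare it with three other routes.

\paragraph{The original proof.}
The argument in \cite{Okumura2015} has seventeen displays. It invokes the optimality criterion for constrained convex problems, combines two tangent-plane inequalities in $\RR^d$, completes a square, and rewrites the resulting center and radius. It then solves an auxiliary optimization problem by a Lagrange multiplier and an exchange of minimum and maximum. We keep its evaluation of $\sum_{i \in \Dnew} \nabla \ell_i(\Bold)$, and we use the one-variable form of its monotonicity inequality. The constrained criterion, the intermediate ball and the auxiliary problem disappear. The cases $r = 0$ and $\bm \eta = \bm 0$, where the multiplier $\|\bm \eta\|/(2r)$ degenerates, need no separate attention.

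\paragraph{General ball theorems.}
Theorem~\ref{theo:main} can be deduced from \cite[Theorem~1]{Suzuki2014}, but that result already asserts the inclusion in the ball, which is the point at issue. The ball is also a special case of \cite[Theorem~4.1]{Tran2023}. That theorem is much more general, and it relies on convex conjugates, strong duality and a refined Fenchel--Young inequality.

\paragraph{The textbook argument.}
The shortest alternative we know starts from the fact that the objective $P$ in \eqref{eq:prob2} is $\lambda$-strongly convex. One quotes the inequality
$(\nabla P(\bm a) - \nabla P(\bm b))^\top(\bm a - \bm b) \ge \lambda \|\bm a - \bm b\|^2$
\cite{Nesterov2004}, completes the square, substitutes $\nabla P(\Bold)$ into the center and the radius, and applies Cauchy--Schwarz. At the two solutions, the quoted inequality is a rearrangement of $S \ge 0$, so it already contains the theorem. Our proof needs no strong convexity, and indeed no result on convex functions of several variables: the sign of $S$ is visible term by term. We stress that the saving over this route is modest. It lies in prerequisites and steps, not in a different mechanism, and a reader who takes the quoted inequality for granted will find the two proofs of similar length.

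\section{Conclusions and future works}
\label{sec:conc}
We showed that the sensitivity bounds of \cite{Okumura2015} follow from subtracting two zero-gradient equations and recognizing a difference of squares. The enclosing ball results from discarding a single nonnegative quantity $S$. Any positive lower bound on $S$ would shrink the ball, and it would be useful to find such bounds that can be computed without reading the unmodified instances.

\appendix

\section{Proofs}
\label{app:proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
Write $\bm a := \Bold$, $\bm b := \Bnew$, $u_i := \bm x_i^\top \bm a$ and $v_i := \bm x_i^\top \bm b$. Since $\nnew - \nold = n_A - n_R$, the definitions give $r = \|\bm a - \bm m\|$. The objectives in \eqref{eq:prob1} and \eqref{eq:prob2} have zero gradient at $\bm a$ and $\bm b$, respectively, and $\sum_{\Dnew} = \sum_{\Dold} + \sum_{\cA} - \sum_{\cR}$. Hence
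\begin{equation}
 \label{eq:two}
 \begin{aligned}
  \sum_{i \in \Dnew} \nabla \ell_i(\bm a)
  &= -\lambda \nold\, \bm a + (n_A + n_R) \bm \Delta s
  = \lambda \nnew (\bm a - 2\bm m),
  \\
  \sum_{i \in \Dnew} \nabla \ell_i(\bm b)
  &= -\lambda \nnew\, \bm b.
 \end{aligned}
\end{equation}
Subtract the second line from the first and take the inner product with $\bm a - \bm b$. By \eqref{eq:chain},
\begin{equation}
 \label{eq:identity}
 \begin{aligned}
  \sum_{i \in \Dnew} (u_i - v_i)\bigl(\ell'(y_i,u_i) - \ell'(y_i,v_i)\bigr)
  &= \lambda \nnew (\bm a - \bm b)^\top (\bm a + \bm b - 2\bm m)
  \\
  &= \lambda \nnew \bigl( \|\bm a - \bm m\|^2 - \|\bm b - \bm m\|^2 \bigr).
 \end{aligned}
\end{equation}
Each term on the left is nonnegative because $\ell'(y_i,\cdot)$ is nondecreasing. Thus $\|\bm b - \bm m\| \le r$, and the Cauchy--Schwarz inequality gives $|\bm \eta^\top \bm b - \bm \eta^\top \bm m| \le \|\bm \eta\|\, r$, which is \eqref{eq:main}.
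\end{proof}

\begin{proof}[Proof of Corollary~\ref{coro:slack}]
The derivation of \eqref{eq:identity} used only stationarity, and \eqref{eq:identity} reads $S = r^2 - \|\bm b - \bm m\|^2$. If $S \ge 0$, then \eqref{eq:main} follows by Cauchy--Schwarz as before. If $S < 0$, then $\|\bm b - \bm m\| > r$, and the upper bound in \eqref{eq:main} fails for $\bm \eta = \bm b - \bm m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:grad}]
This time put $\bm a := \hat{\bm \beta}$ and $\bm m := \bm a - \bm g/(2\lambda)$, and keep $\bm b := \Bnew$. By the definition of $\bm g$,
\begin{align*}
 \sum_{i \in \Dnew} \nabla \ell_i(\bm a) = \nnew(\bm g - \lambda \bm a) = \lambda \nnew (\bm a - 2\bm m).
\end{align*}
Together with the second line of \eqref{eq:two}, this gives \eqref{eq:identity} for the present $\bm a$ and $\bm m$. Hence $\|\bm b - \bm m\| \le \|\bm a - \bm m\| = \|\bm g\|/(2\lambda)$, and Cauchy--Schwarz finishes the proof.
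\end{proof}

\begin{thebibliography}{99}

\bibitem{Bauschke2017}
H.~H. Bauschke and P.~L. Combettes.
\emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}.
2nd edition, Springer, 2017.

\bibitem{Cauwenberghs2001}
G.~Cauwenberghs and T.~Poggio.
Incremental and decremental support vector machine learning.
In \emph{Advances in Neural Information Processing Systems 13}, 2001.

\bibitem{ElGhaoui2012}
L.~El~Ghaoui, V.~Viallon and T.~Rabbani.
Safe feature elimination in sparse supervised learning.
\emph{Pacific Journal of Optimization}, 8(4), 2012.

\bibitem{Hanada2023}
H.~Hanada, N.~Hashimoto, K.~Taji and I.~Takeuchi.
Generalized low-rank update: model parameter bounds for low-rank training data modifications.
arXiv:2306.12670, 2023.

\bibitem{Minty1962}
G.~J. Minty.
Monotone (nonlinear) operators in Hilbert space.
\emph{Duke Mathematical Journal}, 29:341--346, 1962.

\bibitem{Nesterov2004}
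Y.~Nesterov.
\emph{Introductory Lectures on Convex Optimization}.
Kluwer, 2004.

\bibitem{Okumura2015}
S.~Okumura, Y.~Suzuki and I.~Takeuchi.
Quick sensitivity analysis for incremental data modification and its application to leave-one-out CV in linear classification problems.
In \emph{Proceedings of KDD}, 2015. arXiv:1504.02870.

\bibitem{Ryu2019}
E.~K. Ryu, R.~Hannah and W.~Yin.
Scaled relative graph: nonexpansive operators via 2D Euclidean geometry.
arXiv:1902.09788, 2019.

\bibitem{Shibagaki2015}
A.~Shibagaki, Y.~Suzuki, M.~Karasuyama and I.~Takeuchi.
Regularization path of cross-validation error lower bounds.
arXiv:1502.02344, 2015.

\bibitem{Sivan2020}
H.~Sivan, M.~Gabel and A.~Schuster.
Incremental sensitivity analysis for kernelized models.
In \emph{Proceedings of ECML PKDD}, 2020.

\bibitem{Suzuki2014}
Y.~Suzuki, K.~Ogawa, Y.~Shinmura and I.~Takeuchi.
An algorithmic framework for computing validation performance bounds by using suboptimal models.
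arXiv:1402.2148, 2014.

\bibitem{Tran2023}
T.-L. Tran, C.~Elvira, H.-P. Dang and C.~Herzet.
One to beat them all: ``RYU'' -- a unifying framework for the construction of safe balls.
arXiv:2312.00640, 2023.

\bibitem{Tsai2014}
C.-H. Tsai, C.-Y. Lin and C.-J. Lin.
Incremental and decremental training for linear classification.
In \emph{Proceedings of KDD}, 2014.

\bibitem{Wang2014}
J.~Wang, P.~Wonka and J.~Ye.
Scaling SVM and least absolute deviations via exact data reduction.
In \emph{Proceedings of ICML}, 2014. arXiv:1310.7048.

\bibitem{Zhou2020}
K.~Zhou, S.~Song, G.~Huang, W.~Cheng and Q.~Zhou.
Tighter bound estimation of sensitivity analysis for incremental and decremental data modification.
arXiv:2003.03351, 2020.

\end{thebibliography}

\end{document}
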